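\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\up}[2]{#1 \leftarrow #2}
\newcommand{\ji}{\up{j}{i}}
\newcommand{\dl}{\hat{\delta}}
\newcommand{\hd}[1]{(HD.#1)}
\newcommand{\thmref}[1]{(Thm.\ref{#1})}
\newcommand{\assref}[1]{(Ass.\ref{#1})}
\newcommand{\secref}[1]{(Sec.\ref{#1})}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asp}{Assumption}

\title{\LARGE \bf Robustness of Time-Varying System Level Controllers:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ho and Doyle gave worst-case bounds for linear systems under a
time-varying \textit{System Level Synthesis} (SLS) controller, first for a
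single system and then for a network with delayed updates. We will treat both
cases with one identity and one short induction. For a single system, we
recover the bound on the effective disturbance with the original hypotheses and
constants, the initial state being replaced by its measurement. The network
theorem, whose proof was only sketched, is false as printed: its adaptation
conditions skip terms that can destabilize the loop. With the residual
condition imposed on whole block columns, we prove the stated inequality up to
an explicit remainder consisting of the skipped terms. The remainder is zero if
all delays are positive, communication keeps up with the plant, and the skipped
coefficients are not adapted. For arbitrary delays, it can be removed by
completing the sums in the adaptation conditions, which costs at most one more
adaptation margin per subsystem.
\end{abstract}

\section{INTRODUCTION}
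\noindent The system level approach \cite{sls} builds a controller out of the
closed loop maps it is meant to achieve, and this implementation tolerates
errors in those maps \cite{virt}. Ho and Doyle \cite{HD} extended that
tolerance to maps that are redesigned online. Their adaptive schemes rest on a
robustness theorem that comes in two versions. The single system version
\cite[Thm.~VI.1]{HD} is derived from a scalar lemma, which is proved by tracing
a subsequence of maximizers backwards in time and estimating its length from
both sides. For the network version \cite[Thm.~VII.1]{HD}, the dynamics are
derived again block by block and the final index calculation is omitted. Later
work obtains $\ell_p$ stability from gain conditions on a residual operator
\cite{MS,Ho}, or stabilizes unknown networks with a different algorithm
\cite{YHW}. We are not aware of another proof of the two quantitative
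statements of \cite{HD}.\\

\noindent This paper makes two contributions. First, we will give one short
argument for both versions, with no auxiliary lemma and no appeal to an outside
result. Second, we will correct the network version. It cannot be proved as
printed, since it has a counterexample. We prove it with the residual bounded
on whole block columns and with an explicit remainder, and we give conditions
that remove the remainder. The closed loop identity and its splitting into
three terms are due to \cite{HD}. Comparison with a geometric sequence is the
standard method for discrete Halanay inequalities \cite{LF,LIF}. Our part is
the common formulation, the reduction of the network case to it, and the
correction. We write \hd{$n$} for equation $(n)$ in the arXiv version of
\cite{HD}.

\section{A Motivational Example: A 2-link system}\label{sec:ex}
\noindent A small example shows what a robustness theorem has to control. Take
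two scalar subsystems with $x_{t+1}=u_t\in\mathbb{R}^2$ and the controller
\begin{align}\label{eq:ex}
\dl_t=x_t-G_t\dl_{t-1},\qquad u_t=G_t\dl_t,\qquad \dl_{-1}=0 .
\end{align}
Then $\dl_{t+1}=(G_t-G_{t+1})\dl_t$, so every constant gain brings the state to
zero in two steps. But if $G_t=(-1)^tG_0$, with $G_0$ a permutation matrix or
its negative, then
\begin{align}\label{eq:blow}
\|x_{t+1}\|_1=\|\dl_t\|_1=2^t\|x_0\|_1 .
\end{align}
Adapting a single coefficient can therefore destabilize the loop, even though
each frozen controller is exact. We will return to this example in
\secref{sec:large}.

\section{Problem Statement}
\noindent For $t\geq0$, let the system
\begin{align}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=x_t+v_t
\end{align}
be controlled by the SLS implementation
\begin{align}
\label{eq:d}\dl_t&=y_t-\sum_{k=2}^{T}\hat R_t(k)\dl_{t+1-k},\\
\label{eq:u}u_t&=\sum_{k=1}^{T}\hat M_t(k)\dl_{t+1-k},
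\end{align}
where the \textit{effective disturbance} $\dl_t$ is zero for $t<0$. We call
$\hat R_t,\hat M_t$ the \textit{running} matrices. They may differ from the
\textit{designed} matrices $R_t,M_t$, and we only require
$\hat R_t(1)=R_t(1)=I$. All arguments concern one fixed trajectory, so the
matrices may be chosen from past data in any way.

States and inputs carry arbitrary norms, and matrices carry the induced norms.
All margins and other scalar parameters are nonnegative, and $0^0=1$. The
exogenous signals are collected in
\begin{align*}
\hat w_{t+1}:=w_t+v_{t+1}-A_tv_t .
\end{align*}

\subsection{Main Goal}
\noindent We want to bound $\dl_t$, $x_t$ and $u_t$ in the two settings of
\cite{HD}. In the single system case, the running and designed matrices agree.
In the large-scale case, each block of the running matrices is a delayed copy
of the designed block.

\section{Outline of the Approach}
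\noindent We will leave the relation between running and designed matrices
unspecified for as long as possible. A network is then a single system with a
particular norm, and the dynamics are derived only once. To remove the sums
over $k$, regard a list $F(1),\dots,F(T)$ as a block row $F$, and stack
$\dl_t,\dots,\dl_{t+1-T}$ into a column $\xi_t$. Thus
\begin{align*}
F\xi_t=\sum_{k=1}^{T}F(k)\dl_{t+1-k}.
\end{align*}
Let $F^+:=[F(2),\dots,F(T),0]$. The residuals \hd{25} are then the $T$ blocks
of the linear map
\begin{align*}
\Delta_t(R,M):=R^+-A_tR-B_tM .
\end{align*}

\section{Robustness from a One-Step Identity}
\noindent The controller equations say that $y_t=\hat R_t\xi_t$,
$u_t=\hat M_t\xi_t$ and $y_{t+1}=\dl_{t+1}+\hat R^+_{t+1}\xi_t$. Inserting them
into $y_{t+1}=A_ty_t+B_tu_t+\hat w_{t+1}$ gives
\begin{align}
\notag\dl_{t+1}&=(A_t\hat R_t+B_t\hat M_t-\hat R^+_{t+1})\xi_t+\hat w_{t+1}\\
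\label{eq:id}&=-D_t\xi_t+(J_t+K_t)\xi_t+\hat w_{t+1},
\end{align}
where the design residual $D_t$, the mismatch $J_t$ and the update $K_t$ are
\begin{align*}
D_t&:=\Delta_t(R_t,M_t),\\
J_t&:=\Delta_t(R_t-\hat R_t,M_t-\hat M_t),\\
K_t&:=(\hat R_t-\hat R_{t+1})^+ .
\end{align*}

\begin{thm}\label{thm:main}
Suppose that $\sum_{k=1}^T\|D_t(k)\|\leq\lambda$ for all $t\geq0$. Then
\begin{align}
\notag\|\dl_{t+1}\|\leq{}&\lambda\max_{1\leq k\leq T}\|\dl_{t+1-k}\|\\
\label{eq:step}&+\|(J_t+K_t)\xi_t\|+\|\hat w_{t+1}\| .
\end{align}
Suppose also that $\|(J_t+K_t)\xi_t\|\leq m$ and
$\|\hat w_{t+1}\|\leq\hat\eta$ for all $t\geq0$, and let
$q:=\max\{\lambda,\lambda^{1/T}\}$. Then for all $t\geq0$,
\begin{align}\label{eq:gam}
\|\dl_t\|\leq\gamma_t:=q^t\|y_0\|+(\hat\eta+m)\sum_{s=0}^{t-1}\lambda^s
\end{align}
and, with $\gamma_t:=0$ for $t<0$,
\begin{align}
\label{eq:xb}\|x_t\|&\leq\|v_t\|+\sum_{k=1}^T\|\hat R_t(k)\|\gamma_{t+1-k},\\
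\label{eq:ub}\|u_t\|&\leq\sum_{k=1}^T\|\hat M_t(k)\|\gamma_{t+1-k}.
\end{align}
\end{thm}
\begin{proof}
Taking norms in \eqref{eq:id} gives \eqref{eq:step}. We prove \eqref{eq:gam} by
induction, starting from $\dl_0=y_0$. For $t\geq1$, \eqref{eq:step} and the
induction hypothesis give some $1\leq k\leq\min\{t,T\}$ with
\begin{align*}
\|\dl_t\|&\leq\lambda\gamma_{t-k}+\hat\eta+m\\
&=\lambda q^{t-k}\|y_0\|+(\hat\eta+m)\sum_{s=0}^{t-k}\lambda^s\leq\gamma_t,
\end{align*}
because $\lambda\leq q^k$. The last two bounds follow from
$x_t=\hat R_t\xi_t-v_t$ and $u_t=\hat M_t\xi_t$.
\end{proof}

\noindent Under these hypotheses, $x_t$ and $u_t$ are bounded whenever
$\lambda<1$ and the running matrices and the noise $v_t$ are bounded.

\section{The Two Robustness Theorems of Ho and Doyle}
\noindent We will now specialize \thmref{thm:main}, first to one system and
then to a network.

\subsection{Single System Case}

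\begin{coro}[cf.\ {\cite[Thm.~VI.1]{HD}}]
Let $\hat R_t=R_t$ and $\hat M_t=M_t$. Suppose that
$\sum_k\|D_t(k)\|\leq\lambda$ for $t\geq0$, and that for $t\geq1$ we have
$\|\hat w_t\|\leq\hat\eta$ and
\begin{align}\label{eq:ma}
\Big\|\sum_{k=1}^{T-1}(R_{t-1}-R_t)(k+1)\dl_{t-k}\Big\|\leq m_a .
\end{align}
Then \eqref{eq:gam}--\eqref{eq:ub} hold with $m=m_a$.
\end{coro}
\begin{proof}
Here $J_t=0$, and \eqref{eq:ma} says $\|K_{t-1}\xi_{t-1}\|\leq m_a$.
\end{proof}

\begin{rem}
Our $\gamma_t$ is \hd{42} for $\lambda<1$ and \hd{43} for $\lambda\geq1$, with
$\|y_0\|$ in place of $\|x_0\|$. This change is forced by $\dl_0=y_0$ and
disappears when $v_0=0$. The bounds \eqref{eq:xb}, \eqref{eq:ub} correct the
index ranges in \hd{44}, \hd{45} and restore the noise term. The printed bounds
stop at $\gamma_{t-1}$, so they would give $x_1=u_1=0$ whenever $x_0=0$. In
\eqref{eq:ex} with $G_t=I$ and a disturbance $w_0$, one gets $x_1=u_1=w_0$
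instead.
\end{rem}

\subsection{Large-Scale System Case}\label{sec:large}
\noindent Split the state and the input among $N$ subsystems, and use the norm
$\|x\|:=\sum_j\|x^j\|$. Write $F^{\ji}$ for block $(j,i)$ of a matrix $F$ and
$F^i$ for its $i$th block column. The plant is time-invariant, $B$ is block
diagonal, and $A^{\up{j}{n}}=0$ unless $n$ lies in the neighbor set
$\mathcal N(j)$. The designed matrices are given for all integers $t$, and they
reach the subsystems with integer delays $d_{\ji}\geq0$:
\begin{align}\label{eq:delay}
\hat R^{\ji}_t=R^{\ji}_{t-d_{\ji}},\qquad
\hat M^{\ji}_t=M^{\ji}_{t-d_{\ji}} .
\end{align}
Let $\bar d_i:=\max_jd_{\ji}$. The hypotheses on subsystem $i$ are
\begin{gather}
\label{eq:res}\|D^i_t(k)\|\leq c_i\rho^{k-1},\qquad
\sum_{k=1}^Tc_i\rho^{k-1}\leq\lambda,\\
\label{eq:c1}\sum_{j:\,d_{\ji}\geq1}\Big\|\sum_{k=d_{\ji}+1}^{T}
J^{\ji}_t(k)\dl^i_{t+1-k}\Big\|\leq m^i_1
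\end{gather}
for $t\geq0$, and
\begin{multline}\label{eq:c2}
\sum_{j:\,d_{\ji}=h+1}\Big\|\sum_{k=h+2}^{T-1}
(R_t-R_{t-1})^{\ji}(k+1)\dl^i_{t+h+1-k}\Big\|\\ \leq m^i_2
\end{multline}
for $0\leq h\leq\bar d_i-1$ and all $t$. For $t\leq0$, \eqref{eq:c2} is
automatic if $R_t=R_0$ at negative times.

Condition \eqref{eq:c2} is \hd{61}. Condition \eqref{eq:c1} is the case $h=0$
of \hd{60}, and we will not need the other cases. We read the delayed arguments
of \hd{60} block by block as in \eqref{eq:delay}, which is the reading under
which \hd{59} is the identity \eqref{eq:id}. Condition \eqref{eq:res} is
\hd{64}, \hd{65} in the following sense.

\begin{rem}
The printed \hd{64} bounds $\|\sum_{j\in\mathcal L(i)}D^{\ji}_t(k)\|$, where
$\mathcal L(i)$ is the region supporting $R^i_t$ and $M^i_t$. What is used in
\hd{71} is the same bound on $\sum_j\|D^{\ji}_t(k)\|$, with all $j$ included,
and this implies the column bound in \eqref{eq:res}. The literal version is not
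enough. Take two scalar subsystems with $T=1$ and $M_t=0$. It allows $c_i=0$
for $A=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ with
$\mathcal L(i)=\{1,2\}$, and for
$A=\left[\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right]$ with
$\mathcal L(i)=\{i\}$. Both closed loops have the eigenvalue $2$.
\end{rem}

\noindent The sums in \eqref{eq:c1} and \eqref{eq:c2} only contain indices with
$k>d_{\ji}\geq1$. We collect the skipped terms in a vector $e_t$ with blocks
\begin{align*}
e^j_t:=\sum_{\substack{i,\ 1\leq k\leq T:\\ k\leq d_{\ji}\text{ or }d_{\ji}=0}}
(J_t+K_t)^{\ji}(k)\dl^i_{t+1-k}.
\end{align*}
The following assumption makes it legitimate to skip them.

\begin{asp}\label{asp:d}
All delays are positive, and $d_{\ji}\leq1+d_{\up{n}{i}}$ for
$n\in\mathcal N(j)$. For $k\leq d_{\ji}$, the blocks $M^{\ji}_t(k)$ and
$R^{\ji}_t(k+1)$ do not depend on $t$.
\end{asp}

\noindent In \cite{HD}, the delay inequality is assumed in its strict form, and
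\hd{58} sets these blocks to zero for $k<d_{\ji}$. So \assref{asp:d} adds two
requirements, namely positive delays and the boundary case $k=d_{\ji}$.

\begin{thm}[cf.\ {\cite[Thm.~VII.1]{HD}}]\label{thm:net}
Let \eqref{eq:delay} hold, and let \eqref{eq:res} hold for all $i$.

\noindent(a) If \eqref{eq:c1} and \eqref{eq:c2} hold for all $i$, then for
$t\geq1$,
\begin{multline}\label{eq:net}
\sum_j\|\dl^j_t\|\leq\lambda\max_{1\leq k\leq T}\sum_j\|\dl^j_{t-k}\|\\
+\sum_{i=1}^N\big(m^i_1+\bar d_im^i_2+\|\hat w^i_t\|\big)+\|e_{t-1}\| .
\end{multline}
If also $\|\hat w_{t+1}\|\leq\hat\eta$ and $\|e_t\|\leq m_0$ for $t\geq0$, then
\eqref{eq:gam}--\eqref{eq:ub} hold with $m=m_0+\sum_i(m^i_1+\bar d_im^i_2)$.

\noindent(b) Under \assref{asp:d}, $e_t=0$. Part (a) then gives the conclusion
of \cite[Thm.~VII.1]{HD} with its original constants.

\noindent(c) For arbitrary delays, suppose instead that \eqref{eq:c1} and
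\eqref{eq:c2} hold with complete sums: $k$ starts at $1$, \eqref{eq:c1}
includes all $j$, and \eqref{eq:c2} includes $h=-1$. Then the conclusions of
(a) hold with $e_t$ replaced by $0$ and $\bar d_i$ replaced by the number of
distinct values among $d_{\up{1}{i}},\dots,d_{\up{N}{i}}$. This number is at
most $\bar d_i+1$, and at most $\bar d_i$ if the delays are positive.
\end{thm}
\begin{proof}
(a) Since $\|Fx\|\leq\sum_i\|F^i\|\|x^i\|$, we have $\|F\|\leq\max_i\|F^i\|$.
Hence \eqref{eq:res} gives
$\sum_k\|D_t(k)\|\leq(\max_ic_i)\sum_k\rho^{k-1}\leq\lambda$.

Next, apply the triangle inequality to $(J_t+K_t)\xi_t-e_t$, separating $J_t$
from $K_t$ and the pairs $(j,i)$ from each other, but keeping each sum over $k$
inside its norm. For fixed $i$, the $J$-terms add up to the left side of
\eqref{eq:c1}. The $K$-terms with $d_{\ji}=h+1$ add up to the left side of
\eqref{eq:c2} at time $t-h$, because $K_t(T)=0$ and
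\begin{align*}
K^{\ji}_t(k)=-(R_{t-h}-R_{t-h-1})^{\ji}(k+1),\quad k<T .
\end{align*}
There are $\bar d_i$ values of $h$, so
\begin{align*}
\|(J_t+K_t)\xi_t\|\leq\|e_t\|+\sum_i(m^i_1+\bar d_im^i_2),
\end{align*}
and \thmref{thm:main} applies.

(b) No delay is zero, so only terms with $k\leq d_{\ji}$ occur in $e_t$. These
are built from time differences of $R^{\ji}(k+1)$, $M^{\ji}(k)$ and
$R^{\up{n}{i}}(k)$ with $n\in\mathcal N(j)$. All three blocks are constant in
time, the last because $k-1\leq d_{\up{n}{i}}$.

(c) Argue as in (a). No term is skipped, and \eqref{eq:c2} is used once for
each value of the delay.
\end{proof}

\noindent The sketch in \cite{HD} moves the norm inside the sum over $k$ in
\hd{69}, and \hd{60} does not bound the resulting quantity. When the norm stays
outside, the hypotheses are exactly the terms to be bounded, and the index
calculation reduces to the substitution $t\mapsto t-h$. Parts (a) and (c) use
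neither localization nor a condition on the communication speed.

\begin{prop}[The Remainder is Needed]
Under the hypotheses of \cite[Thm.~VII.1]{HD}, even together with
\eqref{eq:res}, the term $\|e_{t-1}\|$ cannot be dropped from \eqref{eq:net},
and the closed loop can be unstable with $\lambda<1$.
\end{prop}
\begin{proof}
Take two scalar subsystems with $A=0$, $B=I$, $w=v=0$, $x_0\neq0$,
$\mathcal N(j)=\{j\}$, $\mathcal L(i)=\{1,2\}$ and $d_{\ji}=|i-j|$. Let $S$ be
the identity or the swap matrix, let $T=2$, and for all integers $t$ put
\begin{align*}
R_t(2)=M_t(1)=(-1)^tS,\qquad M_t(2)=0 .
\end{align*}
The strict delay inequality and the support constraints \hd{57}, \hd{58} hold.
Moreover $D_t=J_t=0$, only $h=0$ occurs, and the inner sum in \eqref{eq:c2} is
empty. So all hypotheses hold with $c_i=m^i_1=m^i_2=0$ and any
$\lambda\in[0,1)$. The running controller is \eqref{eq:ex} with
$G_t=(-1)^tG_0$ and $G_0=\pm S$. By \eqref{eq:blow}, $\|\dl_t\|$ doubles at
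every step and $x_t$ is unbounded, whereas \eqref{eq:net} without its last term
would force $\dl_t\to0$.
\end{proof}

\begin{rem}
In this example $\dl_t=e_{t-1}$, so \eqref{eq:net} is an equality for
$\lambda=0$. It also shows that neither addition in \assref{asp:d} can be left
out. The choice $S=I$ violates only the positivity of the delays. For the swap,
the self-delays can be changed to $1$ without affecting the loop, and then only
the case $k=d_{\ji}$ is violated.
\end{rem}

\section{Conclusion and Future Work}
\noindent Both robustness theorems of \cite{HD}, with the corrections stated
above, follow from the identity \eqref{eq:id} and the inequality
$\lambda\leq q^k$. The first replaces the separate derivations for one system
and for a network, and the second replaces the subsequence construction.

We have not analyzed the online optimization in \cite[Algo.~2]{HD}. Outside
\assref{asp:d}, an application of \thmref{thm:net} to that algorithm requires
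constraints on the skipped terms as well. Formulating these so that they remain
convex and recursively feasible is a natural next step.

\end{document}
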